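# Optimal Core Vectors for the One-Norm Error and Every Monotone Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized core vector machine (CVM) expresses the center of an enclosing ball through a few training patterns. Its guarantee concerns the largest distance only, and its dual analysis excludes the one-norm error. We ask how many core vectors are needed if every pattern is to be served almost as well as by a given center, relative to its own distance. The answer is exactly $\lceil 1/\epsilon\rceil$. For every point of the feature space, some convex combination of $s$ patterns is at most $1+1/s$ times as far from each pattern, and this factor is optimal. The optimal core-set size for balls therefore carries over, with no loss, to the one-norm soft ball, to ordered sums of distances, and to all other monotone homogeneous costs. An exchange algorithm gives a one-norm CVM with $\lceil 1/\epsilon\rceil+1$ core vectors and time linear in the number $m$ of patterns. We also obtain universal sets of $m^{O(1/\epsilon)}$ candidate centers, with an exponent that is asymptotically optimal within a factor of two, and a version for subspaces.**

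***Index Terms*—Approximation algorithms, core-sets, core vector machines, minimum enclosing ball (MEB), one-norm error, sparsity.**

## I. Introduction

The cost of evaluating a kernel machine is proportional to the number of patterns in its expansion. The CVM of Tsang, Kwok, and Cheung [1] controls this number by reducing training to a minimum enclosing ball (MEB) problem. Tsang, Kwok, and Zurada [2] widened its scope with the *center-constrained* MEB problem, in which each pattern receives an extra coordinate. Both methods rest on the fact that an approximate center can be built from few patterns. For the plain MEB, Bădoiu and Clarkson [3] proved that $\lceil 1/\epsilon\rceil$ patterns suffice for a factor $1+\epsilon$, and that fewer may not.

This theory has two limitations.

1) It measures error on the scale of the furthest pattern. It says little about patterns close to the center.
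2) It produces a sparse feasible solution of the dual. With the one-norm error there is no such solution, and this case was left open in [2].

Several particular costs have been treated separately. For the sum of squared distances, an average of $O(1/\epsilon)$ random patterns suffices [5]. Stochastic gradient methods [6], [7] give counts of this order, or nearly so, for other strongly convex costs. A nonsmooth Frank–Wolfe method gives data-dependent counts for medians and related problems [8]. For the geometric median, a uniform sample of size $O(\epsilon^{-2}\log(1/\epsilon))$ is a core-set in a stronger sense [9].

The work closest to ours controls all distances at once. Shyamalkumar and Varadarajan [10] did this for subspaces, and Shenmaier [11] for centers. For a line or a center, their greedy arguments use $O(\epsilon^{-1}\log(1/\epsilon))$ input points. This is the best general bound that we know of.

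In this paper, we remove the logarithm and determine the exact number. Approximating all $m$ distances from above, each on its own scale, takes no more patterns in the worst case than approximating the largest one. The proof uses the add-one, drop-one exchange of [3] and an extra coordinate as in [2]. The new step is to make that coordinate proportional to the distance from the given center, and then to solve a nearest point problem.

Section II reviews the center-constrained MEB problem. Section III states the main theorem and the algorithm. Section IV applies them to kernel methods and to candidate centers, Section V treats subspaces, and Section VI concludes. The results are theoretical, and the proofs are collected in the Appendix.

## II. The Center-Constrained MEB Problem

### A. Notation

Let $\varphi_1,\dots,\varphi_m$ be the images of the patterns in a real Hilbert space. A prime denotes the transpose, and $0<\epsilon<1$ throughout. A point is *$s$-sparse* if it is a convex combination of at most $s$ of the $\varphi_i$. We call these patterns its core vectors. The weights need not be feasible for any dual problem.

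Given numbers $\delta_i$, put

$$D_i(\mathbf c)=\|\mathbf c-\varphi_i\|^2+\delta_i^2 .$$

The center-constrained MEB problem [2] minimizes $\max_iD_i(\mathbf c)$. It has an $O(1/\epsilon)$-sparse solution whose value is within a factor $(1+\epsilon)^2$ of the optimum [2], [4].

### B. Every Convex Combination Is a Center

Let $\mathbf a=\sum_i\alpha_i\varphi_i$ be a convex combination, and let $R=\max_i\|\mathbf a-\varphi_i\|$. Choose $\delta_i^2=R^2-\|\mathbf a-\varphi_i\|^2$. Then $D_i(\mathbf a)=R^2$ for all $i$, while

$$\sum_i\alpha_iD_i(\mathbf c)=R^2+\|\mathbf c-\mathbf a\|^2 .$$

So $\mathbf a$ is the center of this center-constrained MEB. It follows that some $O(1/\epsilon)$-sparse $\mathbf c$ satisfies

$$\|\mathbf c-\varphi_i\|^2\le\|\mathbf a-\varphi_i\|^2+(2\epsilon+\epsilon^2)R^2,\qquad i=1,\dots,m. \tag{1}$$

The formulation of [2] can thus sparsify any center, whatever problem it came from. Our question is whether $R$ in (1) can be replaced by each pattern's own distance $\|\mathbf a-\varphi_i\|$, and at what price.

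## III. Sparse Centers With a Relative Guarantee

### A. Motivating Example: The One-Norm Ball

For an integer $1\le\ell\le m$, consider support vector data description with the one-norm error [12], extended by the offsets $\delta_i$:

$$\min\ R^2+\frac1\ell\sum_{i=1}^m\xi_i\quad\text{subject to }D_i(\mathbf c)\le R^2+\xi_i,\quad \xi_i\ge0. \tag{2}$$

Eliminating $R$ and the $\xi_i$ leaves $f_\ell(\mathbf c)$, the mean of the $\ell$ largest $D_i(\mathbf c)$. Write $f_\ell^*$ for its minimum.

The dual of (2) has the constraints $\boldsymbol\alpha'\mathbf 1=1$ and $0\le\alpha_i\le1/\ell$. Every feasible $\boldsymbol\alpha$ therefore has at least $\ell$ nonzero entries, and $\ell$ is typically a fixed fraction of $m$. Inequality (1) does not resolve this, because the largest squared distance can be of order $\ell f_\ell^*$.

One could instead approximate the optimal center in norm, but that is expensive. An $s$-sparse point has squared distance at least $1/s-1/m$ from the mean of $m$ orthonormal patterns. This route needs about $1/\epsilon^2$ patterns.

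### B. The Lifted Nearest Point Problem

Fix a point $\mathbf a$ and an integer $s\ge1$, and let $r_i=\|\mathbf a-\varphi_i\|$. If some $r_i=0$, then $\mathbf a$ is already 1-sparse. We therefore assume $r_{\min}=\min_ir_i>0$. Define

$$\mathbf v_i=\begin{bmatrix}\varphi_i-\mathbf a\\ r_i/\sqrt s\end{bmatrix}. \tag{3}$$

These points lie on a circular cone with apex at the origin.

For a nonempty index set $T$, let $\mathbf z(T)$ be the point of smallest norm in the convex hull of $\{\mathbf v_i:i\in T\}$, and let $N(T)=\|\mathbf z(T)\|^2$. Let $\mathbf c(T)$ be $\mathbf a$ plus the first block of $\mathbf z(T)$. This is a convex combination of $\{\varphi_i:i\in T\}$. Its weights solve a quadratic program (QP) in $|T|$ variables, with matrix entries

$$\mathbf v_i'\mathbf v_j=\tfrac12\left(r_i^2+r_j^2-\|\varphi_i-\varphi_j\|^2\right)+r_ir_j/s .$$

Only kernel values and the numbers $r_i$ are needed. Algorithm 1 uses $N$ as its potential and has a tolerance $\gamma\ge0$.

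**Algorithm 1** Sparsification by exchange.

Step 1): Let $T$ consist of a pattern nearest to $\mathbf a$.

Step 2): If $\|\mathbf c(T)-\varphi_i\|\le(1+\gamma)(1+1/s)r_i$ for all $i$, return $\mathbf c(T)$.

Step 3): Choose an index $q$ that violates this inequality.

Step 4): Replace $T$ by a nonempty subset of $T\cup\{q\}$ that minimizes $N$ among those of size at most $s$. Return to Step 2).

### C. Properties

The analysis rests on one inequality: a pattern that is served badly yields an exchange that lowers the potential.

*Lemma 1:* Let $1\le|T|\le s$, and let $q$ be any index. There is a nonempty $\tilde T\subseteq T\cup\{q\}$ with $|\tilde T|\le s$ and

$$\|\mathbf c(T)-\varphi_q\|^2\le\Big(1+\frac1s\Big)^2\,\frac{N(T)}{N(\tilde T)}\,r_q^2 .$$

*1) The Optimal Factor:* Applying Lemma 1 to a minimizer of $N$ gives the main result.

*Theorem 1:* For every point $\mathbf a$ and every integer $s\ge1$, there is an $s$-sparse $\mathbf c$ with

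$$\|\mathbf c-\varphi_i\|\le\Big(1+\frac1s\Big)\|\mathbf a-\varphi_i\|,\qquad i=1,\dots,m. \tag{4}$$

For every $s$, the factor $1+1/s$ is the smallest possible.

For $s=1$ this is the familiar fact that moving a center to its nearest pattern at most doubles each distance. For the MEB center it gives the count of [3]. No assumption is made on $m$, the dimension, or the ratios between the $r_i$.

*2) Bound on the Number of Iterations:* An exact minimizer of $N$ is not needed.

*Theorem 2:* For $\gamma>0$, Algorithm 1 stops after at most $\ln(s+1)/(2\ln(1+\gamma))$ exchanges.

If the kernel columns of $T$ are cached, an exchange takes $O(m)$ new kernel evaluations, $O(ms)$ arithmetic operations, and at most $s+1$ QPs in at most $s$ variables.

## IV. Example Applications

### A. Monotone Costs

Call $\Psi:[0,\infty)^m\to[0,\infty)$ *admissible* if it is nondecreasing in each argument and $\Psi(\lambda\mathbf t)\le\lambda\Psi(\mathbf t)$ for $\lambda\ge1$. Put

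$$\operatorname{cost}(\mathbf c)=\Psi\big(\sqrt{D_1(\mathbf c)},\dots,\sqrt{D_m(\mathbf c)}\big).$$

Inequality (4) implies $D_i(\mathbf c)\le(1+1/s)^2D_i(\mathbf a)$, and hence the following.

*Corollary 1:* For every $\mathbf a$ there is a $\lceil1/\epsilon\rceil$-sparse $\mathbf c$ with $\operatorname{cost}(\mathbf c)\le(1+\epsilon)\operatorname{cost}(\mathbf a)$. The same $\mathbf c$ works for all admissible $\Psi$ and all offsets $\delta_i$.

Examples are the radius of the center-constrained MEB, $\sqrt{f_\ell}$, and weighted, top-$\ell$, and ordered sums of distances. Each pattern may have its own weight, as with imbalanced data. Convexity is not required, so the $\ell$th largest distance (the MEB with outliers) is also covered. When there are several centers, Theorem 1 applies to each.

### B. A CVM With the One-Norm Error

*Theorem 3:* For every $\ell$, the following hold for problem (2).

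1) Some $\lceil1/\epsilon\rceil$-sparse $\mathbf c$ satisfies $f_\ell(\mathbf c)\le(1+\epsilon)^2f_\ell^*$. On some training sets, no sparser point does.
2) A randomized algorithm finds a $(\lceil1/\epsilon\rceil+1)$-sparse $\mathbf c$ with $\mathbf Ef_\ell(\mathbf c)\le(1+\epsilon)^2f_\ell^*$ in $O(\epsilon^{-2}\log(2/\epsilon))$ iterations. Each iteration takes $O(m)$ kernel evaluations and time linear in $m$. If $\lceil2/\epsilon\rceil$ core vectors are allowed, $O(\epsilon^{-1}\log(2/\epsilon))$ iterations suffice.

The algorithm first computes a reference point by a standard stochastic gradient scheme [6], and then runs Algorithm 1. For this convex cost, the contribution of Theorem 3 is the exact count.

### C. Classification and Regression With Any Penalty

Consider

$$\min\ \|\mathbf a\|^2-2\rho+H(\boldsymbol\xi)\quad\text{subject to }\mathbf a'\psi_i\ge\rho+t_i-\xi_i\ \text{ for all }i, \tag{5}$$

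where $H$ is an arbitrary penalty, possibly taking the value $+\infty$. Let $\mathbf a=(\mathbf w,b)$.

- The two-class machine of [2] has $\psi_i=y_i(\varphi_i,1)$ and $t_i=0$.
- Its regression machine has two constraints per pattern, with $\psi=\pm C(\varphi_i,1)$, $t=\pm Cy_i$, $\rho=-C\bar\varepsilon$, and rescaled slacks.

Passing to the one-norm error changes only $H$.

*Corollary 2:* Let $(\mathbf a,\rho,\boldsymbol\xi)$ be optimal for (5), and let $D$ be the diameter of the $\psi_i$. There is a feasible $(\mathbf c,\tilde\rho,\boldsymbol\xi)$, with the same slacks, in which $\mathbf c$ is a convex combination of at most $s$ of the $\psi_i$ and the objective exceeds the optimum by at most $(2/s+1/s^2)D^2$.

This additive statement also follows, with another constant, from (1). We record it because its error does not grow with $m$. In the regression guarantee of [2, Property 3], the approximation ratio applies to an objective shifted by a constant $\eta\ge\mu m/C$.

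### D. Universal Candidate Centers

A finite set $\mathcal C$ is *$\epsilon$-universal* if for every $\mathbf a$ some $\mathbf c\in\mathcal C$ satisfies $\|\mathbf c-\varphi_i\|\le(1+\epsilon)\|\mathbf a-\varphi_i\|$ for all $i$. Enumerating such a set approximates every admissible cost, convex or not. Shenmaier [11] constructed universal sets of size polynomial in $m$, with exponent $O(\epsilon^{-1}\log(1/\epsilon))$, and also gave a lower bound. We remove the logarithm from the exponent. The short lower bound below is included to show what gap remains.

*Theorem 4:* Let $s=\lceil1/\epsilon\rceil+1$. The $s$-sparse points whose weights are multiples of $s^{-4}$ form an $\epsilon$-universal set of size at most $(s^4m)^s$. For fixed $\epsilon$ and $m$ orthonormal patterns, every $\epsilon$-universal set has size $\Omega(m^j)$, where $j=\lceil1/(2\epsilon+\epsilon^2)\rceil$.

## V. From Centers to Subspaces

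The same question can be asked with a $j$-dimensional linear subspace in place of the center. The bound of [10] is then $j^2/\epsilon$ patterns, up to logarithmic factors. For the sum of squared distances, order $j/\epsilon$ is necessary [13] and sufficient [14]. Woodruff and Yasuda [15] reached this order, up to logarithmic factors, for sums of $p$th powers with $1<p<2$. An exchange argument with a determinant as the potential, as in optimal design [16], gives the optimal order for all distances at once.

*Theorem 5:* Let $F$ be a linear subspace of dimension $j$, and let $s\ge2j$. The span of some set of at most $s$ patterns contains a subspace $\tilde F$ of dimension at most $j$ with

$$\operatorname{dist}(\varphi_i,\tilde F)^2\le\Big(1+\frac{4j}{s+1-2j}\Big)\operatorname{dist}(\varphi_i,F)^2,\qquad i=1,\dots,m.$$

In particular, $s=2j+\lceil2j/\epsilon\rceil$ gives the factor $1+\epsilon$ for every distance.

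## VI. Conclusion

The center-constrained MEB problem shows that every convex combination of patterns can be sparsified with an additive error. Choosing the extra coordinate in proportion to distance turns this into a relative guarantee for each pattern, with the optimal factor $1+1/s$. The count $\lceil1/\epsilon\rceil$ is therefore a property of Euclidean distance, and holds for the one-norm error and every other admissible cost.

Three constants remain undetermined. The exponents in Theorem 4 differ by a factor of about two, and the constant in Theorem 5 is not claimed to be optimal. Finally, the extremal example in Theorem 3 has $\ell/m=1/\lceil1/\epsilon\rceil$. When $\ell/m$ is held fixed as $\epsilon\to0$, a smaller leading constant may be possible.

## Appendix: Proofs

*Proof of Lemma 1:* Let $U=T\cup\{q\}$, $\mathbf z=\mathbf z(U)$, and $Z=\|\mathbf z\|$. The last coordinate of $\mathbf z$ is positive, so $Z>0$. Since $\mathbf z$ has smallest norm, every $\mathbf x$ in the convex hull of $\{\mathbf v_i:i\in U\}$ satisfies

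$$\mathbf z'(\mathbf x-\mathbf z)\ge0,\qquad\text{and hence}\qquad\|\mathbf x-\mathbf z\|^2+Z^2\le\|\mathbf x\|^2. \tag{6}$$

*Adding $q$.* Put $e=\|\mathbf z(T)-\mathbf z\|$ and $d=\|\mathbf v_q-\mathbf z\|$. The Cauchy–Schwarz inequality and (6) give

$$(eZ+Zd)^2\le(e^2+Z^2)(Z^2+d^2)\le N(T)\,\|\mathbf v_q\|^2 .$$

The vector $\mathbf c(T)-\varphi_q$ is the first block of $\mathbf z(T)-\mathbf v_q$, so its norm is at most $e+d$. Also $\|\mathbf v_q\|^2=(1+1/s)r_q^2$. Therefore

$$\|\mathbf c(T)-\varphi_q\|^2\le\Big(1+\frac1s\Big)\frac{N(T)}{Z^2}\,r_q^2. \tag{7}$$

*Dropping one pattern.* By (7), it suffices to find $\tilde T\subseteq U$ with $|\tilde T|\le s$ and

$$N(\tilde T)\le(1+1/s)Z^2. \tag{8}$$

Write $\mathbf z=\sum_{i\in U}\alpha_i\mathbf v_i$ as a convex combination. If at most $s$ weights are positive, take their support as $\tilde T$.

Otherwise $|U|=s+1$ and $0<\alpha_i<1$ for all $i\in U$. Let $\mathbf u_i=\mathbf v_i-\mathbf z$. The numbers $\mathbf z'\mathbf u_i$ are nonnegative by (6), and $\sum_i\alpha_i\mathbf z'\mathbf u_i=0$. So every $\mathbf u_i$ is orthogonal to $\mathbf z$.

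By (3), the last coordinate of $\mathbf v_i$ equals $\|\mathbf v_i\|/\sqrt{s+1}$. The last coordinate of $\mathbf z$ is at most $Z$. With $L=\sum_i\alpha_i\|\mathbf u_i\|$, Jensen's inequality gives

$$\sqrt{s+1}\,Z\ge\sum_i\alpha_i\|\mathbf v_i\|=\sum_i\alpha_i\sqrt{Z^2+\|\mathbf u_i\|^2}\ge\sqrt{Z^2+L^2}.$$

Thus $L^2\le sZ^2$. Since $\sum_i(1-\alpha_i)=s$, some $i\in U$ satisfies $\alpha_i\|\mathbf u_i\|\le(1-\alpha_i)L/s$. Remove this index and renormalize the other weights. The resulting point is

$$\frac{\mathbf z-\alpha_i\mathbf v_i}{1-\alpha_i}=\mathbf z-\frac{\alpha_i}{1-\alpha_i}\mathbf u_i .$$

By orthogonality, its squared norm is at most $Z^2+L^2/s^2\le(1+1/s)Z^2$. Hence $\tilde T=U\setminus\{i\}$ satisfies (8). ■

*Proof of Theorem 1:* Choose $T$ to minimize $N$ among the nonempty sets of size at most $s$. In Lemma 1 we then have $N(T)\le N(\tilde T)$ for every $q$. So $\mathbf c(T)$ satisfies (4).

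For optimality, take the $s+1$ vertices of a regular simplex with center $\mathbf a$ and circumradius 1. Every $s$-sparse point lies in a facet. Its distance from the opposite vertex is at least the height of the simplex, which is $1+1/s$. ■

*Proof of Theorem 2:* Initially $N(T)=(1+1/s)r_{\min}^2$. The last coordinate of every $\mathbf z(T)$ is at least $r_{\min}/\sqrt s$, so $N(T)\ge r_{\min}^2/s$ at all times. By Lemma 1, each exchange divides $N$ by more than $(1+\gamma)^2$. After $t$ exchanges we therefore have $(1+\gamma)^{2t}\le s+1$. ■

*Proof of Theorem 3:* The upper bound in 1) is Corollary 1 for $\sqrt{f_\ell}$. For the lower bound, let $s=\lceil1/\epsilon\rceil-1$. Take the simplex above, repeat each vertex $\ell$ times, and set all $\delta_i=0$. Then $f_\ell^*\le1$, while every $s$-sparse $\mathbf c$ has $f_\ell(\mathbf c)\ge(1+1/s)^2>(1+\epsilon)^2$.

For 2), draw $i_1$ uniformly from all indices. Let $\mathbf c_t$ be the mean of $\varphi_{i_1},\dots,\varphi_{i_t}$, and draw $i_{t+1}$ uniformly from $\ell$ indices with the largest values $D_i(\mathbf c_t)$. Let $\mathbf c^*$ minimize $f_\ell$. The update formula for a sample variance gives

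$$\sum_{t=1}^{n-1}\frac t{t+1}\|\varphi_{i_{t+1}}-\mathbf c_t\|^2=\sum_{t=1}^n\|\varphi_{i_t}-\mathbf c_n\|^2\le\sum_{t=1}^n\|\varphi_{i_t}-\mathbf c^*\|^2 .$$

Since $t/(t+1)\le1$, adding the offsets yields

$$\sum_{t=1}^{n-1}\frac t{t+1}D_{i_{t+1}}(\mathbf c_t)\le\sum_{t=1}^nD_{i_t}(\mathbf c^*).$$

Given the past, $D_{i_{t+1}}(\mathbf c_t)$ has mean $f_\ell(\mathbf c_t)$. Each term on the right has mean at most $f_\ell^*$, because its index is uniform on a set of at least $\ell$ indices. Let $\mathbf a$ be the best of $\mathbf c_1,\dots,\mathbf c_{n-1}$, and let $h_n=\sum_{t\le n}1/t$. Then

$$(n-h_n)\,\mathbf Ef_\ell(\mathbf a)\le nf_\ell^* .$$

So $n=O(\gamma^{-1}\log(2/\gamma))$ gives $\mathbf Ef_\ell(\mathbf a)\le(1+\gamma)^2f_\ell^*$. Each step needs one new kernel column to update all distances, and one linear-time selection.

Algorithm 1, applied to $\mathbf a$, returns an $s$-sparse $\mathbf c$ with

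$$\mathbf Ef_\ell(\mathbf c)\le(1+\gamma)^4(1+1/s)^2f_\ell^* .$$

For $s=\lceil1/\epsilon\rceil+1$ we have $(1+\epsilon)/(1+1/s)\ge1+\epsilon^2/3$, so $\gamma=\epsilon^2/7$ suffices. For $s=\lceil2/\epsilon\rceil$ the same ratio is at least $1+\epsilon/3$, so $\gamma=\epsilon/7$ suffices. Theorem 2 completes the iteration count. ■

*Proof of Corollary 2:* Suppose that $\|\mathbf c-\psi_i\|^2\le\|\mathbf a-\psi_i\|^2+\Delta$ for all $i$. Put $\tilde\rho=\rho+(\|\mathbf c\|^2-\|\mathbf a\|^2-\Delta)/2$. Expanding the squares gives $\mathbf c'\psi_i-\tilde\rho\ge\mathbf a'\psi_i-\rho$. So $(\mathbf c,\tilde\rho,\boldsymbol\xi)$ is feasible, and its objective is the optimum plus $\Delta$.

If $\mathbf a$ lay outside the convex hull of the $\psi_i$, its projection onto the hull would allow $\Delta<0$, which is impossible. Hence $\|\mathbf a-\psi_i\|\le D$ for all $i$. Theorem 1 now allows $\Delta=(2/s+1/s^2)D^2$. ■

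*Proof of Theorem 4:* There are at most $m^s(s^4+1)^{s-1}\le(s^4m)^s$ candidates. Fix $\mathbf a$. If $r_{\min}=0$, then $\mathbf a$ is itself a candidate.

Otherwise, apply the construction in the proof of Theorem 1 to the patterns with $r_i\le sr_{\min}$. The resulting $\mathbf c=\mathbf c(T)$ satisfies (4) for these patterns. Moreover, $N(T)\le(1+1/s)r_{\min}^2$, and the last coordinate of $\mathbf z(T)$ is at least $r_{\min}/\sqrt s$. Hence $\|\mathbf c-\mathbf a\|\le r_{\min}$. The triangle inequality then gives (4) for the patterns with $r_i>sr_{\min}$.

Round each weight of $\mathbf c$ up or down to a multiple of $s^{-4}$, keeping the sum equal to one. This moves $\mathbf c$ by at most $\sum_{i\in T}s^{-4}r_i\le r_{\min}/s^2$. The factor becomes at most

$$1+\frac1s+\frac1{s^2}\le1+\frac1{s-1}\le1+\epsilon .$$

For the lower bound, the choice of $j$ gives $\beta:=(1+\epsilon)^2(1-1/j)<1$. The mean of any $j$ orthonormal patterns has squared distance $1-1/j$ from each of them. So every $j$-subset lies in a ball of squared radius $\beta$ about some candidate. A ball containing $n$ orthonormal vectors has squared radius at least $1-1/n$. Each of these balls therefore contains at most $1/(1-\beta)$ patterns, and covers a number of $j$-subsets bounded in terms of $\epsilon$ alone. There are $\binom mj$ subsets to cover. ■

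*Proof of Theorem 5:* We may work in finite dimension.

*Reductions.* Let $F_0$ be the span of the patterns lying in $F$, and let $j_0=\dim F_0$. Select $j_0$ patterns that span it, project everything onto $F_0^\perp$, and discard the patterns that become zero. A solution of the projected problem with parameters $j-j_0$ and $s-j_0$, added to $F_0$, solves the original problem with no larger factor.

We may next replace $F$ by the span of the projections of the patterns onto it, which changes no distance. If this span is zero, there is nothing to prove. Finally, the claim is unaffected by rescaling individual patterns. So assume

$$\varphi_i=\mathbf g_i+\mathbf h_i,\qquad\mathbf g_i\in F=\mathbb R^j,\quad\mathbf h_i\in F^\perp,\quad\|\mathbf h_i\|=1,$$

where the $\mathbf g_i$ span $F$.

*The potential.* For a list $T$ of indices, with repetitions allowed, let $\mathbf G_T$ and $\mathbf H_T$ have rows $\mathbf g_i'$ and $\mathbf h_i'$. Put

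$$\mathbf K_T=\mathbf I+\mathbf H_T\mathbf H_T',\qquad\mathbf S_T=\mathbf G_T'\mathbf K_T^{-1}\mathbf G_T .$$

Suppose the list $U$ is obtained from a list $V$ by inserting index $i$ at position $t$. Block inversion gives

$$\mathbf S_U=\mathbf S_V+\mathbf p\mathbf p'/\sigma, \tag{9}$$

where $\sigma=2-\mathbf h_i'\mathbf H_V'\mathbf K_V^{-1}\mathbf H_V\mathbf h_i\in(0,2]$ and

$$\mathbf p=\mathbf g_i-\mathbf G_V'\mathbf K_V^{-1}\mathbf H_V\mathbf h_i=\sigma\,\mathbf G_U'\mathbf K_U^{-1}\mathbf e_t .$$

Here $\mathbf e_t$ is the $t$th unit vector.

Choose a list $T$ of length $s$ that maximizes $\det\mathbf S_T$. The maximum is positive. Put $\mathbf M=\mathbf S_T^{-1/2}\mathbf G_T'\mathbf K_T^{-1}\mathbf H_T$. Since $\mathbf H_T\mathbf H_T'\preceq\mathbf K_T$, we have $\mathbf M\mathbf M'\preceq\mathbf I$.

*The exchange.* Fix any index $q$, and append it to $T$ to form $U$. Let $\mathbf w=\mathbf S_T^{-1/2}\mathbf g_q$ and $\mathbf y=\mathbf w-\mathbf M\mathbf h_q$. By (9),

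$$\det\mathbf S_U\ge(1+\|\mathbf y\|^2/2)\det\mathbf S_T .$$

Let $\mathbf b_t=\mathbf G_U'\mathbf K_U^{-1}\mathbf e_t$. By (9) again, deleting position $t$ from $U$ multiplies the determinant by at least $1-2\mathbf b_t'\mathbf S_U^{-1}\mathbf b_t$. Since $\mathbf K_U\succeq\mathbf I$,

$$\sum_{t=1}^{s+1}\mathbf b_t'\mathbf S_U^{-1}\mathbf b_t=\operatorname{tr}\big(\mathbf S_U^{-1}\mathbf G_U'\mathbf K_U^{-2}\mathbf G_U\big)\le j .$$

Some deletion therefore has factor at least $1-2j/(s+1)$. Maximality of $T$ gives $(1+\|\mathbf y\|^2/2)(1-2j/(s+1))\le1$, that is,

$$\|\mathbf y\|^2\le\frac{4j}{s+1-2j}. \tag{10}$$

*The subspace.* For $\mathbf x\in F$, combine the patterns of $T$ with the coefficient vector $\mathbf K_T^{-1}\mathbf G_T\mathbf S_T^{-1}\mathbf x$. The result is $\mathbf x+\mathbf M'\mathbf S_T^{-1/2}\mathbf x$. These vectors form a $j$-dimensional subspace $\tilde F$, which does not depend on $q$. Taking $\mathbf x=\mathbf g_q$, we obtain

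$$\operatorname{dist}(\varphi_q,\tilde F)^2\le\|\mathbf h_q-\mathbf M'\mathbf w\|^2\le1-2\mathbf w'\mathbf M\mathbf h_q+\|\mathbf w\|^2\le1+\|\mathbf y\|^2 .$$

Together with (10), this proves the theorem. ■
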